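\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{fact}{Replica formula}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\FDR}{\texttt{FDR}}
\newcommand{\FDP}{\texttt{FDP}}
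\newcommand{\TPP}{\texttt{TPP}}
\newcommand{\BFDR}{\texttt{BFDR}}
\newcommand{\mFDR}{\texttt{mFDR}}
\newcommand{\mTPR}{\texttt{mTPR}}
\newcommand{\TPoP}{\texttt{TPoP}}
\newcommand{\CRT}{\texttt{CRT}}
\newcommand{\eBH}{\texttt{eBH}}
\newcommand{\PoPCe}{\texttt{PoPCe}}
\newcommand{\PoEdCe}{\texttt{PoEdCe}}

\begin{document}

\title{A counting proof of finite-sample FDR control for PoPCe and PoEdCe,\\ and their limiting power in Bayesian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable selection procedure should control the false discovery rate (\FDR) under weak assumptions and be powerful when a working model is correct. Ahn, Lin and Mei designed two Model-X procedures, {\PoPCe} and {\PoEdCe}, with this aim. Their main theorem, finite-sample {\FDR} control, is proved through e-values and the {\eBH} theorem. They left optimality of the power as a conjecture.

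We prove their theorem in two paragraphs, with no cited result and no e-value theory. The procedures make either no discoveries or at least a deterministic number of them, so it suffices to count false discoveries. We also show that the null proportion given to the procedures must not be understated. We then go beyond the theorem and derive the limiting power from the known formula for the mutual information, for priors with a finite fourth moment and away from phase transitions. The procedures are optimal under marginal {\FDR} control. The conjectured optimality under {\FDR} control can fail, and a modification of {\PoEdCe} attains it.
\end{abstract}

\section{Introduction}

In high dimensional variable selection, error control and power call for different assumptions. Model-X methods \cite{CFJL18,LKJR22} control errors knowing only the law of the covariates. Bayesian methods based on the local false discovery rate (local fdr) are the most powerful \cite{SC07}, but their guarantees need a correct model.

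Ahn, Lin and Mei \cite{ALM22} joined the two approaches. Their procedures {\PoPCe} and {\PoEdCe} feed a Bayesian statistic to the conditional randomization test (\CRT), turn the p-values into e-values, and run the {\eBH} procedure of Wang and Ramdas \cite{WR22}. The proof of their main theorem \cite[Theorem 1]{ALM22} passes through each of these layers, and their power analysis is a heuristic replica calculation. This raises the following question:
\begin{quote}
\textit{How much of this machinery is needed to establish the validity and the power of the two procedures?}
\end{quote}
We show that validity needs only a count of ranks. The power needs the limit of the mutual information, followed by Markov's inequality and second moment computations.

\subsection{Model setup}

The data $\cD=(\Xb,\Yb)$ consist of $n$ i.i.d.\ samples of $(X,Y)\sim P$, where $X=(X_1,\dots,X_d)$. The columns of $\Xb\in\R^{n\times d}$ are $\xb_1,\dots,\xb_d$. The law $P_X$ of $X$ is known, and $\cM(P_X)$ denotes the set of all $P$ with this marginal. An index $j$ is null if $Y$ and $X_j$ are independent given $X_{-j}$. We write $\cH_0$ for the set of nulls and $d_0=|\cH_0|$. If a possibly randomized test $T$ rejects $R$ hypotheses, $V$ of them null, then
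\[
\FDP=\frac{V}{R\vee1},\qquad \TPP=\frac{R-V}{(d-d_0)\vee 1},\qquad \FDR(T,P)=\E_P[\FDP].
\]
When $P$ is drawn from a prior, we also average over the prior and set (with $0/0=0$)
\[
\BFDR(T)=\E[\FDP],\qquad \mFDR(T)=\frac{\E V}{\E R},\qquad \mTPR(T)=\frac{\E[R-V]}{\E[d-d_0]}.
\]

\subsection{Summary of contributions and paper outline}

\begin{itemize}
\item \textbf{A counting proof of the main theorem.} In Section \ref{sec:fdr}, we prove $\FDR\le\alpha d_0/(\pi_0d)$ for every $P\in\cM(P_X)$, every sample size and all hyperparameters. Here $\pi_0$ is the input that \cite{ALM22} call the null proportion. For $\pi_0=d_0/d$, or any larger value, this is their theorem. We show that the theorem is false if $\pi_0$ is allowed to be unrelated to $P$.

\item \textbf{The limiting power.} In Section \ref{sec:limit}, we prove that the procedures have the limiting power $\Gamma(\alpha)$ predicted in \cite{ALM22}.

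\item \textbf{The optimality conjecture.} In Section \ref{sec:opt}, we show that $\Gamma(\alpha)$ is the best power under {\mFDR} control, while the best power under {\FDR} control is the least concave majorant of $\Gamma$. The two can differ. A modification of {\PoEdCe} attains the majorant and controls the {\FDR} over all of $\cM(P_X)$, with no knowledge of $d_0$.
\end{itemize}
The proof of the main theorem is complete within Section \ref{sec:fdr}. The appendices serve only the additional results on power.

\subsection{Notations and conventions}

We write $[d]=\{1,\dots,d\}$. A subscript $-j$ or $-J$ removes the corresponding coordinates or columns. Norms of vectors are Euclidean. Limits of random variables are in probability unless stated otherwise.

\section{Other related works}

The shortest earlier proof of the main theorem that we know combines the validity of {\CRT} p-values \cite{CFJL18} with the short proof of the {\eBH} theorem in \cite[Proposition 2]{WR22}; see also \cite{Wan22} and \cite[Theorem 9.11]{RW24}. That proof rests on the self-consistency condition of Blanchard and Roquain \cite{BR08}. We compare it with ours after Theorem \ref{thm:fdr}. The all-or-nothing form of the procedures, from which we start, is noted in \cite[Section 4.2]{ALM22}, where it is used to study power.

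The limit of the mutual information in the Bayesian linear model is proved in \cite{RP19,BKM19}. Posterior marginals have since been described through the TAP free energy \cite{CFLM23} and by leave-one-out arguments \cite{SS26}, so we claim no priority for the scalar description of the local fdr. Local fdr rules built on LASSO statistics are analyzed in \cite{HW26}. Our Lemma \ref{lem:overlap} applies the known principle that a differentiable limiting free energy forces concentration \cite{AC18,CI25}. It supplies concentration of the kind left open in Formalism 4 of \cite{ALM22}. Lemma \ref{lem:lr} is a cavity computation in the spirit of that formalism and of \cite{Tal10}.

Heller and Rosset \cite{HR21} showed that the optimal rules for {\FDR} and {\mFDR} control differ in the two-group model. Nie and Wu \cite{NW23} showed that the difference persists in the limit, where one tradeoff curve is the convex envelope of the other. The envelope, the randomization between two levels and the weak-signal counterexample in Section \ref{sec:opt} are their ideas, which we carry over to regression. Our bound on the null proportion adapts the Fourier estimator of Jin \cite{Jin08}.

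\section{Frequentist FDR control by counting}\label{sec:fdr}

\subsection{The procedures}

The inputs include a level $\alpha\in(0,1)$, a null proportion $\pi_0\in(0,1]$ and an integer $K\ge1$. For $j\in[d]$, set $\xb_j^{(0)}=\xb_j$. Given the data, draw $\xb_j^{(1)},\dots,\xb_j^{(K)}$ independently from the conditional law of $\xb_j$ given $\Xb_{-j}$. Using a score function $U_j$, compute
\[
u_j^{(k)}=U_j(\Yb,\Xb_{-j},\xb_j^{(k)}),\qquad
p_j=\frac{\#\{0\le k\le K:\ u_j^{(k)}\le u_j^{(0)}\}}{K+1}.
\]
{\PoPCe} and {\PoEdCe} differ only in $U_j$. Both use a cutoff $q\in(0,1]$ that is computed from a working model and does not depend on the data. The formulas for $U_j$ and $q$, given in \eqref{eq:scores}, play no role in this section. Put
\[
\cC=\{j:p_j\le q\},\qquad r=\pi_0dq/\alpha .
\]
In \cite{ALM22}, the last step sorts the numbers $e_j=\ones\{p_j\le q\}/q$ in decreasing order. It rejects the first $k$ hypotheses, for the largest $k$ with $ke_{(k)}\ge\pi_0d/\alpha$, and none if no such $k$ exists. Since $e_{(k)}=\ones\{k\le|\cC|\}/q$, the condition on $k$ reads $r\le k\le|\cC|$. So the rule is
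\begin{equation}\label{eq:rule}
\text{reject $\cC$ if $|\cC|\ge r$, and reject nothing otherwise.}
\end{equation}

\subsection{Frequentist validity}

\begin{theorem}[Finite-sample {\FDR} control]\label{thm:fdr}
Let the samples be i.i.d.\ from any $P\in\cM(P_X)$. Let $T$ be {\PoPCe}, {\PoEdCe}, or rule \eqref{eq:rule} with any other measurable scores. Then
\[
\FDR(T,P)\le\alpha\,\frac{d_0}{\pi_0d}.
\]
In particular, $\FDR(T,P)\le\alpha$ if $\pi_0$ is the null proportion $d_0/d$ or any upper bound on it.
\end{theorem}

\begin{proof}
Let $j$ be null. Given $(\Yb,\Xb_{-j})$, the columns $\xb_j^{(0)},\dots,\xb_j^{(K)}$ are i.i.d., and hence so are their $K+1$ scores. Call a score \emph{low} if at most $q(K+1)$ of these scores are less than or equal to it. Applying this definition to the largest low score, if any, shows that at most $q(K+1)$ scores are low. By symmetry, $\P(j\in\cC)=\P(u_j^{(0)}\text{ is low})\le q$.

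By \eqref{eq:rule}, either nothing is rejected or the denominator of the {\FDP} is at least the constant $r$. Therefore
\[
\FDR(T,P)\le\frac{\E|\cC\cap\cH_0|}{r}\le\frac{d_0q}{r}=\alpha\,\frac{d_0}{\pi_0d}.\qedhere
\]
\end{proof}

\paragraph{Comparison with the earlier proof} Written out in full, the earlier proof has four steps: the p-values are valid; the calibrator turns them into e-values; {\eBH} is self-consistent; and self-consistent rules control the {\FDR} despite their random denominator. Our first paragraph is the classical proof of the first step. The other three are replaced by one deterministic bound on the denominator, to which self-consistency reduces for this rule. The earlier proof was already short, so the saving is modest.

\subsection{The role of the null proportion}

Section 4.1 of \cite{ALM22} defines {\eBH} using the true number of nulls. This corresponds to $\pi_0=d_0/d$, and Theorem \ref{thm:fdr} then gives their statement in full. Elsewhere in that paper, $\pi_0$ denotes the mass of the working prior at zero. If one uses that value while $P$ remains arbitrary, the bound $\FDR\le\alpha$ is false.

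\begin{proposition}[A condition on $\pi_0$ is necessary]\label{prop:pi0}
Run either procedure with a working prior $\Pi$, slack $\eps$, and $\pi_0=\Pi(\{0\})\le\alpha-\eps$. If $Y$ is independent of $X$, then $\FDR=1$.
\end{proposition}

\begin{proof}
In the working model, rejecting everything has limiting {\FDP} equal to $\pi_0\le\alpha-\eps$, so \eqref{eq:scores} gives $q=1$. Then $\cC=[d]$ and $r<d$. All hypotheses are rejected, and all are null.
\end{proof}

\section{Statistical limits in the Bayesian linear model}

\subsection{The limiting power}\label{sec:limit}

For independent $\beta\sim\Pi$ and $Z\sim\cN(0,1)$, and with $I$ denoting mutual information, define the potential
\[
\phi(\tau;\sigma)=I(\beta;\beta+\tau Z)+\frac\delta2\Big(\frac{\sigma^2}{\tau^2}-\log\frac{\sigma^2}{\tau^2}-1\Big),\qquad\tau>0 .
\]

\begin{assumption}[Bayesian linear model]\label{ass}
We have $\Yb=\Xb\boldsymbol\beta+w$, where the entries $\Xb_{ij}\sim\cN(0,1/n)$, $\beta_j\sim\Pi$ and $w_i\sim\cN(0,\sigma^2)$ are all independent and $\sigma>0$. The prior has a finite fourth moment, and $\pi_0=\Pi(\{0\})\in(0,1)$. We let $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$. The function $\phi(\cdot\,;\sigma)$ has a unique minimizer $\tau_\star$.
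\end{assumption}

The nulls are now the $j$ with $\beta_j=0$. Uniqueness of the minimizer is also implicit in the definition of $\tau_\star$ in \cite{ALM22}. It fails for at most countably many $\sigma$. Indeed, $\min_\tau\phi+\frac\delta2\log\sigma^2$ is concave in $\sigma^2$, and each minimizer $\tau$ gives a supergradient $\delta/(2\tau^2)$.

The local fdr is $P_j=\P(\beta_j=0\mid\cD)$, and the procedure {\TPoP} rejects $\{j:P_j<t\}$. The scalar counterpart of $P_j$ is $\Phi=\cP(\beta+\tau_\star Z)$, where
\[
\cP(y)=\P(\beta=0\mid\beta+\tau_\star Z=y)=\pi_0\Big/\!\int e^{by/\tau_\star^2-b^2/(2\tau_\star^2)}\,\Pi(\de b).
\]
The integral is finite, larger than $\pi_0$, strictly convex in $y$, and hence unbounded. So $\cP$ is continuous and takes each value at most twice, and $\Phi$ is atomless with support an interval $[0,t_{\max}]$. Let $\Psi$ be the continuous distribution function of $\cP(\tau_\star Z)$. For $t\in(0,1]$, set
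\begin{equation}\label{eq:F}
F(t)=\P(\beta=0\mid\Phi<t)=\E[\Phi\mid\Phi<t]=\frac{\pi_0\Psi(t)}{\P(\Phi<t)}.
\end{equation}
This function increases continuously and strictly from $0$ to $\pi_0$ on $(0,t_{\max}]$, and is constant afterwards. For $a\in(0,1]$, define
\[
t(a)=\max\{t\in(0,1]:F(t)\le a\},\qquad \Gamma(a)=\P(\Phi<t(a)\mid\beta\ne0),
\]
and let $\Gamma(0)=0$. Then $\Gamma$ is continuous and nondecreasing on $[0,1]$, and equals $1$ on $[\pi_0,1]$.

Given a slack $\eps\in(0,\alpha)$, the procedures of \cite{ALM22} use
\begin{equation}\label{eq:scores}
q=\Psi(t(\alpha-\eps)),\qquad
U_j=\begin{cases}P_j(\Yb,\Xb_{-j},\xb_j)&\text{for \PoPCe},\\[2pt]
\cP\big((\tau_\star^2/\sigma^2)\la\Yb-\Xb_{-j}\widehat{\boldsymbol\beta}_{-j},\xb_j\ra\big)&\text{for \PoEdCe}.\end{cases}
\end{equation}
Here $\widehat{\boldsymbol\beta}_{-j}$ is the posterior mean computed from $(\Yb,\Xb_{-j})$ in the model without column $j$.

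\begin{theorem}[Limiting {\FDP} and {\TPP}]\label{thm:limit}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(a)] For $t\in(0,1]$, we have $d^{-1}\#\{j:\beta_j=0,\,P_j<t\}\to\P(\beta=0,\Phi<t)$, and likewise with $\neq0$ in place of $=0$. Hence {\TPoP} has $\FDP\to F(t)$ and $\TPP\to\P(\Phi<t\mid\beta\ne0)$.
\item[(b)] Fix $0<\eps<\alpha<1$ and let $K\to\infty$. The rejection sets of {\PoPCe} and {\PoEdCe} differ from $\{j:P_j<t(\alpha-\eps)\}$ in $o_\P(d)$ indices. Hence both have $\mTPR\to\Gamma(\alpha-\eps)$ and $\mFDR\to\min(\alpha-\eps,\pi_0)$.
\end{itemize}
\end{theorem}

Part (a) is the assertion about {\TPoP} in \cite[Conjecture 1]{ALM22}. The proof is in Appendix \ref{app:limit}.

\subsection{Achieving the optimal power}\label{sec:opt}

Let $\overline\Gamma$ be the least concave majorant of $\Gamma$ on $[0,1]$.

\begin{theorem}[Optimal power]\label{thm:opt}
Let Assumption \ref{ass} hold and fix $\alpha\in(0,1)$.
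\begin{itemize}
\item[(a)] The supremum of {\mTPR} over tests with $\mFDR\le\alpha$ converges to $\Gamma(\alpha)$. {\PoPCe} and {\PoEdCe} attain this limit when $K\to\infty$ and $\eps\to0$ slowly enough.
\item[(b)] The supremum of {\mTPR} over tests with $\BFDR\le\alpha$ converges to $\overline\Gamma(\alpha)$. So does the supremum over tests with $\FDR(T,P)\le\alpha$ for every $P\in\cM(P_X)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:opt}. The test that attains (b) runs {\PoEdCe} at one of two random levels, after checking from the data that $d_0/d$ is not much larger than $\pi_0$.

Conjecture 2 of \cite{ALM22} asserts that {\PoPCe} and {\PoEdCe} themselves have the optimal limiting power in (b). Under Assumption \ref{ass}, with $\eps\to0$ slowly, this holds exactly when $\Gamma(\alpha)=\overline\Gamma(\alpha)$. It fails for weak signals.

\begin{proposition}[The two optima can differ]
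Fix $\Pi$, $\delta$ and $0<\alpha<\pi_0$. For all large $\sigma$ satisfying Assumption \ref{ass}, we have $\Gamma(\alpha)<\alpha\le\overline\Gamma(\alpha)$.
\end{proposition}

\begin{proof}
The second inequality follows from $\Gamma(0)=0$ and $\Gamma(1)=1$. Since $\phi(\cdot\,;\sigma)$ decreases on $(0,\sigma]$, we have $\tau_\star\ge\sigma$. As $\sigma\to\infty$, the laws of $\beta+\tau_\star Z$ given $\beta=0$ and given $\beta\ne0$ therefore merge in total variation, so $\E|\Phi-\pi_0|\to0$. On the event $B=\{\Phi<t(\alpha)\}$, the conditional mean of $\Phi$ is $\alpha$. Thus $(\pi_0-\alpha)\P(B)\le\E|\Phi-\pi_0|$, and $\Gamma(\alpha)\le\P(B)/(1-\pi_0)\to0$.
\end{proof}

In this regime both procedures are beaten by the test that rejects everything with probability $\alpha$.

\section{Conclusion and discussion}

The validity of {\PoPCe} and {\PoEdCe} follows from a count of ranks and a fixed minimum number of discoveries. Their limiting power is the predicted one, and it is optimal under {\mFDR} control. The additional power available under {\FDR} control comes from letting the {\FDP} vary between runs, so $\Gamma$ may remain the more useful benchmark.

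Our power results do not cover noise levels at which the potential has several minimizers, or priors without a fourth moment. We have also not treated the fixed-multiplier limit of \texttt{CPoP} in Conjecture 1 of \cite{ALM22}, or their empirical Bayes variant.

\appendix

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

We use one external result. It concerns the information density $\iota=\log\{p(\Yb\mid\boldsymbol\beta,\Xb)/p(\Yb\mid\Xb)\}$.

\begin{fact}
In the model of Assumption \ref{ass}, for every $\sigma>0$ and whether or not the minimizer is unique, $\iota/d\to\min_\tau\phi(\tau;\sigma)$ in probability.
\end{fact}

This is the linear case of \cite[Theorem 1 and Eq.~(3)]{BKM19}, with the limit in the one-parameter form of \cite{RP19}. Under a finite fourth moment, \cite[Lemma 11]{RP19} gives the concentration bound $\operatorname{Var}\iota=O(d)$. These papers give the design variance $1/d$. Rescaling is harmless because the mutual information is monotone in the signal-to-noise ratio and its limit is continuous.

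\subsection{Concentration of the residual overlap}

Let $\theta$ be a draw from the posterior, independent of $\boldsymbol\beta$ given $\cD$. Put $w'=\Yb-\Xb\theta$ and $m=\E[w\mid\cD]$. Given $\cD$, the vectors $w$ and $w'$ are i.i.d.\ with mean $m$. In particular, $w'\sim\cN(0,\sigma^2I_n)$.

\begin{lemma}\label{lem:overlap}
Each of $\la w,w'\ra/n$, $\la w,m\ra/n$ and $\|m\|^2/n$ converges in $L^1$ to $\rho=\sigma^4/\tau_\star^2$.
\end{lemma}

\begin{proof}
For $|h|<1$, let $\iota_h$ be the information density of the model with response $\Xb\boldsymbol\beta+w/(1+h)$. By the replica formula,
\[
\iota_h/n\to g(h):=\delta^{-1}\min_\tau\phi\big(\tau;\sigma/(1+h)\big).
\]
The potential tends to infinity as $\tau\to0$ or $\infty$, locally uniformly in $\sigma$, and its minimizer at $h=0$ is unique. The envelope theorem thus gives $g'(0)=1-\sigma^2/\tau_\star^2$.

We have
\[
e^{-\iota_h}=\int\exp\Big(\frac{\|w\|^2-\|w+(1+h)\Xb(\boldsymbol\beta-\theta)\|^2}{2\sigma^2}\Big)\Pi^{\otimes d}(\de\theta),
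\]
and $w+(1+h)\Xb(\boldsymbol\beta-\theta)=w'+h(w'-w)$. Dividing by the case $h=0$ gives $e^{\iota_0-\iota_h}=\E[e^{-\Delta_h}\mid\boldsymbol\beta,\Xb,w]$, where
\[
2\sigma^2\Delta_h=\|w'+h(w'-w)\|^2-\|w'\|^2=h(1+h)\|w'-w\|^2+h(\|w'\|^2-\|w\|^2).
\]
So $e^{\iota_h-\iota_0-\Delta_h}$ has mean one. By Markov's inequality, $\Delta_h\ge\iota_h-\iota_0-\sqrt n$ with probability at least $1-e^{-\sqrt n}$. Since $\|w\|^2/n$ and $\|w'\|^2/n$ both tend to $\sigma^2$,
\[
h(1+h)\,\frac{\|w'-w\|^2}{2n\sigma^2}\ge g(h)-g(0)-o_\P(1).
\]
This bounds the fraction from below when $h>0$ and from above when $h<0$. Letting $h\to0$ after $n\to\infty$ shows that the fraction tends to $g'(0)$. Expanding the square gives $\la w,w'\ra/n\to\rho$. The convergence is in $L^1$ because the second moments are bounded. Taking conditional expectations given $(w,\cD)$, and given $\cD$, yields the other two limits.
\end{proof}

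\subsection{Reduction to the scalar channel}

From now on we write $\tau=\tau_\star$. Let $J=\{1\}$ or $J=\{1,2\}$, and let $\Q$ be the model conditioned on $\boldsymbol\beta_J=0$. Under $\Q$, the pair $(\Yb,\Xb_{-J})$ follows the Bayesian linear model with $d-|J|$ columns, and $\Xb_J$ is independent of that model. We let $w,w',m$ refer to the smaller model, to which Lemma \ref{lem:overlap} applies. Thus $m=\Yb-\Xb_{-J}\widehat{\boldsymbol\beta}_{-J}$ is a function of $(\Yb,\Xb_{-J})$. Define the statistics
\[
z_j=\tau\sqrt n\,\la\xb_j,m/\|m\|\ra,\qquad j\in J,
\]
using a fixed unit vector if $m=0$. Under $\Q$, they are exactly i.i.d.\ $\cN(0,\tau^2)$.

For $b\in\R^J$, let $L_b(\cD)$ be the likelihood ratio of $\boldsymbol\beta_J=b$ against $\boldsymbol\beta_J=0$. Let $\ell_b=\exp(\la b,z\ra/\tau^2-\|b\|^2/(2\tau^2))$ be its analogue for the scalar channel.

\begin{lemma}\label{lem:lr}
For each fixed $b$, we have $\E_\Q|L_b-\ell_b|\to0$.
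\end{lemma}

\begin{proof}
Work under $\Q$. The vector $v=\Xb_Jb\sim\cN(0,\|b\|^2I_n/n)$ is independent of $(w,w',m)$. Adding $v$ to the response shifts the Gaussian noise, so
\[
L_b=\E\big[e^{\la v,w\ra/\sigma^2-\|v\|^2/(2\sigma^2)}\,\big|\,\cD\big]
=e^{\la v,m\ra/\sigma^2-\|v\|^2/(2\sigma^2)}\,S,\qquad S=\E\big[e^{\la v,w-m\ra/\sigma^2}\,\big|\,\cD\big].
\]
With $c=\|b\|^2/(2\sigma^4)$, integrating over $v$ gives
\[
\E S=\E e^{c\|w-m\|^2/n},\qquad \E S^2=\E e^{c\|w+w'-2m\|^2/n}.
\]
By Lemma \ref{lem:overlap}, the exponents tend to $c(\sigma^2-\rho)$ and $2c(\sigma^2-\rho)$. For each fixed $C>0$, the moment $\E e^{C\|w\|^2/n}$ stays bounded for large $n$. The same holds for $w'$, and for $m$ by Jensen's inequality. Both integrands are therefore uniformly integrable. It follows that $\operatorname{Var}S\to0$ and
\[
S\to e^{c(\sigma^2-\rho)}=e^{\|b\|^2/(2\sigma^2)-\|b\|^2/(2\tau^2)}.
\]
Also $\|v\|^2\to\|b\|^2$, and $\la v,m\ra/\sigma^2-\la b,z\ra/\tau^2\to0$ because $\|m\|/\sqrt n\to\sigma^2/\tau$. Hence $L_b/\ell_b\to1$. Both ratios have mean one, so $\E|L_b-\ell_b|=2\E(\ell_b-L_b)_+$. This tends to zero, since $(\ell_b-L_b)_+\le\ell_b$ and the law of $\ell_b$ does not depend on $n$.
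\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\textbf{Step 1. The local fdrs.} The law of $(\boldsymbol\beta_J,\cD)$ under $\P$ is $L_b\,\Pi^{\otimes J}(\de b)\,\Q(\de\cD)$. Define $\widetilde\P$ by replacing $L_b$ with $\ell_b$. Lemma \ref{lem:lr} and bounded convergence show that these two laws merge in total variation.

Under $\widetilde\P$, the pairs $(\beta_j,z_j)$, $j\in J$, are independent copies of $(\beta,\beta+\tau Z)$, and $\widetilde\P(\beta_j=0\mid\cD)=\cP(z_j)$. Let $f(\cD)$ be the sign of $P_j-\cP(z_j)$. The bounded variable $f(\cD)(\ones\{\beta_j=0\}-\cP(z_j))$ has mean zero under $\widetilde\P$, and mean $\E|P_j-\cP(z_j)|$ under $\P$. Hence
\begin{equation}\label{eq:lfdr}
\E|P_j-\cP(z_j)|\to0,\qquad j\in J.
\end{equation}
Taking $J=\{1,2\}$, we see that $(\ones\{\beta_j=0\},P_j)_{j=1,2}$ converges in law to two independent copies of $(\ones\{\beta=0\},\Phi)$. The coordinates are exchangeable and $\Phi$ is atomless. So each proportion in (a) has the stated limiting mean and vanishing variance. This proves (a).

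\medskip\noindent
\textbf{Step 2. The p-values.} Take $J=\{1\}$, and adjoin the resampled columns, which are independent of $\cD$. A sequence of events determined by these observations is negligible under $\P$ if and only if it is negligible under $\Q$. One direction follows from $\P\ge\pi_0\Q$. The other holds because $\P$ merges with $\widetilde\P$, whose density $\int\ell_b\,\Pi(\de b)$ has a fixed integrable law under $\Q$.

Work under $\Q$. Define $z^{(k)}$ like $z_1$, with $\xb_1^{(k)}$ in place of $\xb_1$, and put $\bar u^{(k)}=\cP(z^{(k)})$. The $\bar u^{(k)}$ are i.i.d.\ with the continuous distribution function $\Psi$. For both procedures, $u_1^{(0)}-\bar u^{(0)}\to0$. For {\PoPCe} this is \eqref{eq:lfdr}. For {\PoEdCe} it holds because
\[
u_1^{(0)}=\cP\Big(z_1\,\frac{\tau\|m\|}{\sigma^2\sqrt n}\Big)\qquad\text{and}\qquad\frac{\tau\|m\|}{\sigma^2\sqrt n}\to1.
\]
By symmetry, $u_1^{(k)}-\bar u^{(k)}\to0$ too. The probability that $\ones\{u_1^{(k)}\le u_1^{(0)}\}\ne\ones\{\bar u^{(k)}\le\bar u^{(0)}\}$ therefore tends to zero, and it is the same for all $k\ge1$. Averaging over $k$ and applying the law of large numbers given $\bar u^{(0)}$, we obtain $p_1-\Psi(\bar u^{(0)})\to0$. By \eqref{eq:lfdr}, $p_1-\Psi(P_1)\to0$ under $\Q$, and hence under $\P$.

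\medskip\noindent
\textbf{Step 3. The rejection set.} Let $t=t(\alpha-\eps)$, so that $q=\Psi(t)$. Given $\beta=0$, the variable $\Psi(\Phi)$ is uniform, and $\{\Psi(\Phi)\le q\}=\{\Phi<t\}$ almost surely. The laws of $\beta+\tau Z$ and $\tau Z$ are equivalent. So the two events also agree unconditionally, and $\Psi(\Phi)$ is atomless.

By Step 2, $(P_1,p_1)$ converges in law to $(\Phi,\Psi(\Phi))$. Thus $\P(\ones\{p_1\le q\}\ne\ones\{P_1<t\})\to0$. By exchangeability, $\cC$ and $\{j:P_j<t\}$ differ in $o_\P(d)$ indices. Finally, (a) and \eqref{eq:F} give
\[
\frac{|\cC|}d\to\P(\Phi<t)=\frac{\pi_0q}{F(t)}\ge\frac{\pi_0q}{\alpha-\eps}>\frac{\pi_0q}{\alpha}=\frac rd .
\]
So rule \eqref{eq:rule} rejects $\cC$ with probability tending to one. This proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

\subsection{Upper bounds}

For a test $T=(T_j)\in\{0,1\}^d$, put $x=d^{-1}\sum_jT_j$ and $y=d^{-1}\sum_jT_jP_j$. Conditioning on $(\cD,T)$ gives
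\[
\mTPR=\frac{\E[x-y]}{1-\pi_0},\qquad\mFDR=\frac{\E y}{\E x},\qquad\BFDR=\E[y/x].
\]

\paragraph{Under {\mFDR} control} We use the Lagrangian argument of \cite{SC07,ALM22}. We may assume $\alpha<\pi_0$, since otherwise $\Gamma(\alpha)=1$. Then $t=t(\alpha)$ satisfies $F(t)=\alpha<t$. By Theorem \ref{thm:limit}(a),
\[
\E[tx-y]\le\E(t-P_1)_+\to\E(t-\Phi)_+=(t-\alpha)\P(\Phi<t).
\]
If $\E y\le\alpha\E x$, then
\[
(t-\alpha)\E[x-y]=(1-\alpha)\E[tx-y]-(1-t)\E[\alpha x-y]\le(1-\alpha)\E[tx-y].
\]
Hence $\E[x-y]\le(1-\alpha)\P(\Phi<t)+o(1)=(1-\pi_0)\Gamma(\alpha)+o(1)$, uniformly in $T$. Theorem \ref{thm:limit}(b) and a diagonal choice of $\eps\to0$ complete the proof of (a).

\paragraph{Under {\BFDR} control} Choose $c,\lambda\ge0$ with $\Gamma(a)\le c+\lambda a$ on $[0,1]$ and $c+\lambda\alpha=\overline\Gamma(\alpha)$. Let $H(x)$ be the integral over $[0,x]$ of the quantile function of $\Phi$. Thresholding $\Phi$ at its $x$-quantile shows that, for $x>0$,
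\[
\frac{x-H(x)}{1-\pi_0}=\Gamma\Big(\frac{H(x)}x\Big)\le c+\lambda\frac{H(x)}x .
\]
Let $\omega\le1$ be the $1$-Wasserstein distance between the empirical law of the $P_j$ and the law of $\Phi$. Theorem \ref{thm:limit}(a) gives $\omega\to0$. The sum of the rejected $P_j$ is at least the sum of the $xd$ smallest ones, so $y\ge H(x)-\omega$. If $x>\sqrt\omega$, it follows that
\[
\frac{x-y}{1-\pi_0}\le c+\lambda\frac yx+\Big(\lambda+\frac1{1-\pi_0}\Big)\sqrt\omega .
\]
The same bound is immediate if $x\le\sqrt\omega$. Taking expectations, $\BFDR\le\alpha$ implies $\mTPR\le\overline\Gamma(\alpha)+o(1)$, uniformly in $T$. A test with $\FDR\le\alpha$ on $\cM(P_X)$ has $\BFDR\le\alpha$, so this gives both upper bounds in (b).

\subsection{An upper confidence bound on the null proportion}

Let $s(y)=1$ for $y\ge0$ and $s(y)=-1$ otherwise, and put $\xi_j=\sum_is(\Yb_i)\Xb_{ij}$. For $M>0$, define the real statistic $G$ and the Fej\'er kernel $\kappa$ by
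\[
G=\frac1d\sum_{j=1}^d\int_{-1}^1(1-|v|)\,e^{M^2v^2/2}\,e^{\mathrm iMv\xi_j}\,\de v,\qquad
\kappa(x)=\int_{-1}^1(1-|v|)\,e^{\mathrm iMvx}\,\de v=\Big(\frac{\sin(Mx/2)}{Mx/2}\Big)^2 .
\]

\begin{lemma}\label{lem:gate}
Let $P_X=\cN(0,I_d/n)$ and $\eta>0$.
\begin{itemize}
\item[(i)] For every $P\in\cM(P_X)$, we have $\P(G\le d_0/d-\eta)\le C_M\eta^{-2}(n^{-1/2}+d^{-1})$, where $C_M$ depends only on $M$.
\item[(ii)] Under Assumption \ref{ass}, $\P(G\le\pi_0+\eta)\to1$ for every large enough fixed $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $P$, and let $\mu=\E\xi=n\E[s(Y)X]$ and $\bar\kappa=d^{-1}\sum_j\kappa(\mu_j)$. Bessel's inequality gives $\|\mu\|^2\le n$. The covariates are independent, so a null $X_j$ is independent of $Y$ and has $\mu_j=0$. Hence $\bar\kappa\ge d_0/d$.

Because $s(Y)=\pm1$, for $u\in\R^d$ we have
\begin{align*}
\E e^{\mathrm is(Y)\la u,X\ra}&=\E\cos\la u,X\ra+\mathrm i\,\E[s(Y)\sin\la u,X\ra]\\
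&=e^{-\|u\|^2/(2n)}+\mathrm i\la u,\mu\ra/n+O(\|u\|^3n^{-3/2})\\
&=e^{-\|u\|^2/(2n)+\mathrm i\la u,\mu\ra/n}+O\big(\|u\|^3n^{-3/2}+\la u,\mu\ra^2n^{-2}\big).
\end{align*}
The constants are absolute, and the last line uses $|\la u,\mu\ra|\le\|u\|\sqrt n$. Taking $n$-th powers, the characteristic functions of $\xi$ and of $\cN(\mu,I_d)$ differ at $u$ by $O(\|u\|^3n^{-1/2}+\la u,\mu\ra^2/n)$.

If $\xi$ had law $\cN(\mu,I_d)$, then $G$ would have mean $\bar\kappa$ and be an average of $d$ independent bounded terms. In that case $\E(G-\bar\kappa)^2=O_M(1/d)$. Expanding $\E(G-\bar\kappa)^2$ involves the characteristic function only at points $u=M(v\mathbf e_j+v'\mathbf e_k)$, where $\mathbf e_j$ are the coordinate vectors and $|v|,|v'|\le1$. It is averaged over $j,k$, with total weight $O_M(1)$. The average of $\la u,\mu\ra^2/n$ over $j,k$ is at most $4M^2/d$. So for the true law of $\xi$,
\[
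\E(G-\bar\kappa)^2\le C_M(n^{-1/2}+d^{-1}),
\]
and Chebyshev's inequality gives (i).

In the linear model, apply this bound conditionally on $\boldsymbol\beta$. The pair $(X_j,Y)$ is then Gaussian, and $\mu_j=c_n\beta_j$ with $c_n=\sqrt{2/\pi}\,(\sigma^2+\|\boldsymbol\beta\|^2/n)^{-1/2}$. The factor $c_n$ tends to a constant $c_\infty>0$. Since $\kappa$ is bounded and Lipschitz, $G\to\E\kappa(c_\infty\beta)$. This limit tends to $\pi_0$ as $M\to\infty$, which gives (ii).
\end{proof}

\subsection{A procedure attaining the bound}

Take $\eta\in(0,1-\pi_0)$ small enough that $a=\alpha\pi_0/(\pi_0+2\eta)-\eta$ is positive, and choose $M$ as in Lemma \ref{lem:gate}(ii). The point $(a,\overline\Gamma(a))$ is a convex combination of two points on the graph of $\Gamma$, and $\Gamma$ is constant on $[\pi_0,1]$. So there is a random variable $A\in[0,\pi_0]$, taking at most two values, with $\E A\le a$ and $\E\Gamma(A)=\overline\Gamma(a)$. Consider the following test.
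\begin{enumerate}
\item Draw $A$ independently of the data.
\item Reject nothing if $A=0$, if $G>\pi_0+\eta$, or if the deterministic bound in Lemma \ref{lem:gate}(i) exceeds $\alpha$.
\item Otherwise, run {\PoEdCe} with level $A+\eta$, slack $\eps=\eta$, $K=n$ and $\pi_0=\Pi(\{0\})$.
\end{enumerate}

Let $P\in\cM(P_X)$. Suppose first that $d_0/d\le\pi_0+2\eta$. Step 2 can only replace the {\FDP} by zero, so Theorem \ref{thm:fdr} gives
\[
\FDR\le(a+\eta)\,\frac{\pi_0+2\eta}{\pi_0}=\alpha .
\]
If instead $d_0/d>\pi_0+2\eta$, then any rejection requires $G\le d_0/d-\eta$. By Lemma \ref{lem:gate}(i) and Step 2, the probability of any rejection is at most $\alpha$. Thus $\FDR\le\alpha$ for every $P\in\cM(P_X)$ and all $n,d$.

Under Assumption \ref{ass}, Lemma \ref{lem:gate}(ii) and Theorem \ref{thm:limit}(b) give $\mTPR\to\E\Gamma(A)=\overline\Gamma(a)$. As $\eta\to0$, we have $a\to\alpha$ and $\overline\Gamma(a)\to\overline\Gamma(\alpha)$. Letting $\eta\to0$ slowly with $n$ proves (b). \qed

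\end{document}
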